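# A Characterisation of Additive Factor Models for High Dimensional Dynamic Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** A covariance matrix can be made dynamic by applying a link function to a vector of additive functions of past observations. We classify models of this kind. Suppose that the link is continuously differentiable, is defined for every number $p$ of assets, and gives a positive semidefinite matrix at every value of a finite dimensional predictor. Suppose also that it is coherent: deleting and relabelling assets act on the predictor through compatible surjective affine maps. We prove that the model is then a kernel matrix plus a diagonal matrix, with a bounded number of additive functions per asset and none for pairs of assets. If the covariance between an asset and an equally weighted portfolio of other assets also follows the model, the model must be a linear factor model with additive loadings. This characterises the structure proposed by Yang, Lian and Zhang. The proof rests on a de Finetti type theorem for coherent regression models with arbitrary distributions. We give approximate versions for a weaker closure condition and for a finite universe of $N$ assets, where the error in each correlation is at most $4/(N-3)$. Finally, for Gaussian returns, twice continuously differentiable links and positive idiosyncratic variances, every coherent model admits density forecasts whose loss per asset has the one dimensional nonparametric rate, uniformly in $p$.

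**Keywords** Additive Structure · Covariance Regression · de Finetti's Theorem · Factor Models · Link Functions

**Mathematics Subject Classification (2020)** 62H25 · 62H12 · 60G09 · 62G05

## 1 Introduction

A model for a large dynamic covariance matrix has to meet several demands at once. It should produce valid covariance matrices, it should use several conditioning variables without multivariate smoothing, and it should keep its meaning when assets enter or leave the data set.

The known constructions meet these demands in different ways. Entrywise additive approximations, such as that of [6], are unaffected by the choice of assets, but they are not automatically positive semidefinite. The matrix logarithm [7], the modified Cholesky decomposition [19] and the logarithm of the correlation matrix [2] remove the constraint. See [17] for additive models on such scales and [12] for a recent parametrisation. These transformations use $p(p+1)/2$ functions for $p$ assets, and the meaning of a coordinate depends on the other assets or on their order. Pourahmadi [20] describes the search for an unconstrained and interpretable parametrisation as an open problem.

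A third construction starts from a factor model [10, 11, 13]. Yang, Lian and Zhang [23] proposed

$$\mathrm{cov}(\mathbf Y_t\mid\mathcal F_{t-1})=\mathbf C(\mathbf X_{t-1})\boldsymbol\Sigma_x(\mathbf X_{t-1})\mathbf C(\mathbf X_{t-1})^{\mathrm T}+\boldsymbol\Sigma_{0,t},\tag{1.1}$$

with additive loadings $\mathbf C$, an unrestricted factor covariance $\boldsymbol\Sigma_x$ and a diagonal $\boldsymbol\Sigma_{0,t}$. Their Remark 2 compares (1.1) with entrywise additivity and observes that it needs only $O(p)$ additive functions, permits interactions, and gives a valid covariance matrix automatically.

This comparison leaves a basic question open. Is (1.1) one convenient choice among many? A better link might keep its advantages and also give each pair of assets its own dynamics. We show that, under the consistency conditions of Section 2, no such link exists.

- Every coherent unconstrained model is a kernel matrix plus a diagonal matrix. If it is also closed under a simple portfolio operation, it has the form (1.1), with latent factors and a general diagonal term (Theorem 1). Low rank, additive loadings and the count $O(p)$ are all conclusions.
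- The first statement extends beyond second moments. In any coherent unconstrained regression model, the responses are conditionally independent given a latent variable (Theorem 2).
- If the model class is only assumed to be closed under selection of assets, a remainder can survive. It satisfies a sharp bound (Theorem 3).
- For Gaussian returns and regular links, coherence gives a forecasting loss per asset of order $n^{-2\beta/(2\beta+1)}$ for every $p$, where $n$ is the sample size and $\beta>1$ is the smoothness of the additive components (Theorem 4).
- If coherence is required only up to $N$ assets, asset-level functions determine the correlations to within $4/(N-3)$. The constant 4 cannot be lowered (Theorem 5).

The closest earlier results come from probability. Dovbysh and Sudakov [9] represent an exchangeable random positive semidefinite array as a Gram matrix plus a diagonal matrix. Their theorem does not relate this representation to a predictor, so it gives neither additivity nor a bound on the number of functions. Crane and Towsner [8] and Braunfeld, Jahel and Marimon [4] show, among much else, that a consistent random labelling of points cannot depend on freely assigned discrete relations between them. Step 2 of our proof of Theorem 2 is an entropy form of the packing argument of [1, 4]. Our task is to reduce an arbitrary system of predictors to that situation and to identify the models that remain. Coherence is formulated in the manner of McCullagh [18]. For contingency tables, the tension between marginal parameters and variation independence was studied in [3]. Other borrowed devices are credited where they are used.

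Section 2 defines the models, and Section 3 states the structure theorems. Section 4 treats estimation. Section 5 discusses portfolios and finite universes. All proofs are in the Appendix.

## 2 A general class of additive dynamic covariance matrices

Let $x\in\mathbb R^q$ collect the conditioning variables known at time $t-1$. A function $\eta$ from $\mathbb R^q$ to a finite dimensional vector space is *additive* if $\eta(x)=\sum_{l=1}^q\eta_l(x_l)$, with each $\eta_l$ continuously differentiable ($C^1$).

A *link* is a sequence of $C^1$ maps

$$g_p:V_p\longrightarrow\{\text{positive semidefinite }p\times p\text{ matrices}\},\qquad p=1,2,\dots,$$

where each $V_p$ is a finite dimensional real vector space. The maps need not be one-to-one or onto, and $\dim V_p$ may grow at any rate. The model for $p$ assets is

$$\mathcal M_p=\{g_p\circ\eta:\ \eta:\mathbb R^q\to V_p\text{ additive},\ q\ge1\}.$$

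It is *unconstrained* because $g_p$ is defined on the whole of $V_p$. Throughout, $r=\dim V_2$, and $G$ is the off-diagonal entry of $g_2$.

Write $[p]=\{1,\dots,p\}$. A *selection* is an injection $\iota:[k]\to[p]$, also written as a tuple of distinct assets. It sends a matrix $\Sigma$ to $\Sigma_\iota=(\Sigma_{\iota(a)\iota(b)})_{a,b\le k}$. We consider the following conditions.

**(C1)** (Closure.) For every selection $\iota:[k]\to[p]$, we have $\{\Sigma_\iota:\Sigma\in\mathcal M_p\}=\mathcal M_k$.

**(C2)** (Coherence.) There are surjective affine maps $R_\iota:V_p\to V_k$, one for each selection, such that $R_{\mathrm{id}}=\mathrm{id}$, $R_{\iota\circ\jmath}=R_\jmath\circ R_\iota$, and $g_k(R_\iota v)=g_p(v)_\iota$.

**(C3)** (Aggregation.) For every $m$ and every $\Sigma\in\mathcal M_{m+1}$, the function $x\mapsto m^{-1}\sum_{i=1}^m\Sigma_{i,m+1}(x)$ is the off-diagonal entry of a member of $\mathcal M_2$.

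**Remark 1** Condition (C1) says that specifying the model for $p$ assets and then keeping $k$ of them is the same as specifying it for those $k$ directly. Condition (C2) says this at the level of predictors. In applications $R_\iota$ usually just deletes and reorders coordinates. It implies (C1), and the two are equivalent for one-to-one links (Proposition 1). Condition (C3) says that the covariance between a portfolio and an asset outside it is modelled like that between any two assets. It places no requirement on the variance of the portfolio.

**Remark 2** To place (1.1) in this class, take $q_0$ factors and a $C^1$ function $\boldsymbol\Sigma_x$ on $\mathbb R^{q_0}$. Let $v=(z,\mathbf C,l_1,\dots,l_p)$ and

$$g_p(v)=\mathbf C\boldsymbol\Sigma_x(z)\mathbf C^{\mathrm T}+\mathrm{diag}(e^{l_1},\dots,e^{l_p}).$$

This link satisfies (C2) and (C3). It gives (1.1) when $z=\mathbf X_{t-1}$ and the logarithms of the GARCH variances are included among the conditioning variables. The link $\Sigma_{ij}=\exp(l_i+l_j-\|z_i-z_j\|^2)$ also satisfies (C2). Its off-diagonal blocks have unbounded rank, so coherence alone does not force a linear factor model.

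## 3 Structure of the class

Call a pair of $C^1$ functions $\kappa(\theta_0;\theta,\theta')$ and $d(\theta_0;\theta)$, with $\theta_0\in\mathbb R^{r_0}$ and $\theta,\theta'\in\mathbb R^{r_1}$, *admissible* if $d\ge0$ and $\kappa(\theta_0;\cdot,\cdot)$ is a symmetric positive semidefinite kernel for each $\theta_0$.

**Theorem 1** *Assume (C2).*

*(i) There is an admissible pair with $r_0,r_1\le r$ such that, for every $p$, $\mathcal M_p$ is exactly the set of functions*

$$\Sigma_{ij}(x)=\kappa\big(\theta_0(x);\theta_i(x),\theta_j(x)\big)+1\{i=j\}\,d\big(\theta_0(x);\theta_i(x)\big),\tag{3.1}$$

*where $\theta_0,\theta_1,\dots,\theta_p$ are arbitrary additive functions.*

*(ii) Condition (C3) holds if and only if there is a $C^1$ positive semidefinite matrix function $\mathbf M$ of size $r_1+1$ such that (3.1) reads*

$$\Sigma(x)=\mathbf C(x)\,\mathbf M(\theta_0(x))\,\mathbf C(x)^{\mathrm T}+\mathrm{diag}\big\{d(\theta_0(x);\theta_i(x))\big\}_{i\le p},\tag{3.2}$$

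*where the $i$th row of $\mathbf C(x)$ is $(1,\theta_i(x)^{\mathrm T})$.*

*Conversely, every admissible pair defines, through (3.1), a link satisfying (C2).*

Formula (3.2) is (1.1), except that the factors need not be observed and the diagonal need not be of GARCH type. It also explains the asymmetry in (1.1). The loadings must be additive, whereas $\mathbf M$ can be any $C^1$ positive semidefinite function.

**Corollary 1** *Under (C2), $g_p(V_p)$ has Lebesgue measure zero among the symmetric matrices whenever $p>2r$. The same holds under (C1) if every $g_p$ is one-to-one.*

Thus no coherent link can represent all covariance matrices in every dimension, however many redundant parameters it uses. In particular, the parametrisations of [2, 7, 19] violate (C1). If interpretability in Pourahmadi's problem is taken to include coherence, the problem has no $C^1$ solution, and Theorem 1 lists all the submodels for which it has one.

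Theorem 1(i) comes from a result which needs neither moments nor continuity.

**Theorem 2** *Let $V_p$ be finite dimensional spaces with surjective affine maps $R_\iota$ obeying the identity and composition rules in (C2). For $v\in V_p$, let $P_p(v)$ be a probability measure on $\mathbb R^p$ whose marginal along each selection $\iota$ is $P_k(R_\iota v)$.*

*Then there are vector spaces $E_0,E_1$ and, for each $\theta_0\in E_0$, a family $(Q_\theta)_{\theta\in E_1}$ of random probability measures on $\mathbb R$, with the following property. For every $p$ there are affine maps $\theta_0:V_p\to E_0$ and $\theta_1,\dots,\theta_p:V_p\to E_1$ such that*

$$P_p(v)=\mathbb E_{\theta_0(v)}\big[Q_{\theta_1(v)}\otimes\cdots\otimes Q_{\theta_p(v)}\big].\tag{3.3}$$

So coherent unconstrained models for copulas, tail dependence or default indicators are also latent factor models. Parameters specific to two or more assets can have no effect on them.

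We now drop the maps $R_\iota$ and assume only closure of the function classes. Write $\sigma_i^2(v)=g_p(v)_{ii}$.

**Theorem 3** *Assume (C1). There is an integer $s$ such that, for every $p$, there are linear maps $\theta_1,\dots,\theta_p:V_p\to\mathbb R^s$ and functions $\kappa_{ij}$ with*

$$g_p(v)=\big(\kappa_{ij}(\theta_i(v),\theta_j(v))\big)_{i,j\le p}+\Delta(v).\tag{3.4}$$

*The first matrix is positive semidefinite, $\Delta(v)$ has zero diagonal, and*

$$\sum_{i\ne j}|w_iw_j\Delta_{ij}(v)|\le\sum_iw_i^2\sigma_i^2(v)\qquad\text{for all }w\in\mathbb R^p,\ v\in V_p.\tag{3.5}$$

*If (C3) also holds, one can take $\Delta=0$. Under (C1) alone, the statement becomes false if the right side of (3.5) is multiplied by any constant smaller than 1.*

**Remark 3** The first term in (3.4) uses at most $sp$ additive functions. On the correlation scale, the remainder has operator norm at most 1, even after its entries are replaced by their absolute values. It therefore plays the role of the weak dependence allowed in an approximate factor model [5]. The last assertion also shows that (C1) does not imply (C2).

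## 4 Estimation procedure and asymptotic properties

Theorem 1 allows all coherent models to be treated together. We write the model in the form (3.1), with $\kappa$ and $d$ known, and impose the following conditions.

**(C4)** The functions $\kappa$ and $d$ are twice continuously differentiable, and $d>0$.

**(C5)** The process $(\mathbf X_t,\mathbf Y_t)$ is adapted to $(\mathcal F_t)$, with $\mathbf X_t\in[0,1]^q$. Given $\mathcal F_{t-1}$, the law of $\mathbf Y_t$ is $N(0,\Sigma(\mathbf X_{t-1}))$.

**(C6)** Each coordinate of $\theta_0,\dots,\theta_p$ has the form $\sum_{l\le q}f_l(x_l)$, with each $f_l$ in the Hölder ball of order $\beta>1$ and radius $B$ on $[0,1]$.

Let $\delta=\delta_0n^{-\beta/(2\beta+1)}$ for a small constant $\delta_0$. Inside the class (C6), take minimal sup-norm nets of radius $\delta$ for each $\theta_i$, $i\ge1$, and of radius $\delta/p$ for $\theta_0$. Put the uniform prior on their product $\mathcal G$. Let $\hat f_t$ be the resulting posterior predictive density of $\mathbf Y_t$, computed from the Gaussian likelihood in (C5).

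For any forecast densities $f_t$ based on the data up to time $t-1$, define the loss per asset and per period by

$$\mathcal R(f)=\frac1{np}\sum_{t=1}^n\mathbb E\,\mathrm{KL}\big(N(0,\Sigma(\mathbf X_{t-1}))\,\big\|\,f_t\big).$$

**Theorem 4** *Under (C2) and (C4)–(C6), for all $n$ and $p$,*

$$\mathcal R(\hat f)\le Cn^{-2\beta/(2\beta+1)}.$$

*Suppose also that $\theta\mapsto\kappa(0;\theta,\theta)+d(0;\theta)$ has nonzero gradient at $0$. Then every forecast $f$ has $\mathcal R(f)\ge cn^{-2\beta/(2\beta+1)}$ for some process satisfying (C5) and (C6). The positive constants $c,C$ depend only on $\kappa,d,q,\beta,B$.*

**Remark 4** The upper bound needs no relation between $p$ and $n$, and no stationarity or mixing. The mixture and entropy method is that of Yang and Barron [24]. What coherence supplies is a divergence bound of order $p\delta^2$, where an entrywise estimate would give $p^2\delta^2$. The procedure forecasts a density and is not computationally efficient. The bounds in [23] concern a point estimate under a different loss, so the two are not directly comparable.

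## 5 Application to portfolio allocation

Under (C2) and (C3) with $d>0$, the Woodbury formula applied to (3.2) gives Markowitz weights in $O(p)$ operations. Under (C1) alone, (3.5) shows that the remainder contributes $O(1/p)$ to the variance of any portfolio with weights of order $1/p$, provided the asset variances are bounded.

An investor faces only finitely many assets, and might hope to escape these conclusions by asking for coherence only within that universe. The next result limits what can be gained. For $v\in V_N$, let $v_{ij}=R_{(i,j)}v\in V_2$, so that $g_N(v)_{ij}=G(v_{ij})$.

**Theorem 5** *Let $N\ge4$, and suppose the link is defined and satisfies (C2) for $p\le N$ only. For all $v\in V_N$ and all distinct assets $i,j,a,b$,*

$$\big|g_N(v)_{ij}-G(v_{ib}+v_{aj}-v_{ab})\big|\le\frac4{N-3}\,\sigma_i(v)\sigma_j(v).\tag{5.1}$$

*For each $N$ there is such a link, with unit variances, for which the supremum of the left side is $4/N$.*

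Fix two benchmark assets $a,b$. By (5.1), the correlation between any two other assets is almost determined by how each of them relates to the benchmarks. This uses $2r$ additive functions per asset. The error is below $0.087$ for the 49 industry portfolios studied in [23], and below $0.0081$ for 500 stocks.

## Appendix: Proofs of the Theorems

For a $C^1$ map $F:V\to\mathbb R^m$, let $L(F)\subset V^*$ be the span of the differentials of its components at all points. Then $F$ is invariant under translation by a subspace $W$ if and only if $W\subset L(F)^\perp$. The letters $c,C$ denote positive constants which may change from line to line. Lemmas 1–3 are proved at the end.

**Proposition 1** *Condition (C2) implies (C1). The converse holds if every $g_p$ is one-to-one.*

**Proof.** Affine maps preserve additivity, and a surjective affine map has an affine right inverse. This gives the first claim.

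For the converse, apply (C1) to constant functions. For each $v\in V_p$ there is a unique point $R_\iota v$ with $g_k(R_\iota v)=g_p(v)_\iota$, and $R_\iota$ is onto. Uniqueness gives the identity and composition rules. Now identify $V_p$ with a Euclidean space and apply (C1) to $\eta(x,y)=x+y$. We get $R_\iota(x+y)=\eta_1(x)+\eta_2(y)$ with $\eta_1,\eta_2\in C^1$. Differentiating in $x$ at $0$ shows that $R_\iota$ has constant derivative. □

### A.1 Proof of Theorem 2

Let $\mathcal V$ be the set of families $v=(v_\iota)$, indexed by the finite tuples $\iota$ of distinct positive integers, such that $v_\iota\in V_k$ when $\iota$ has length $k$ and $v_{\iota\circ\jmath}=R_\jmath v_\iota$ for all selections $\jmath$. We also write $\iota$ for its set of entries, and $[p]$ for the tuple $(1,\dots,p)$.

By lifting successively through affine right inverses, every $u\in V_p$ can be written as $v_{[p]}$, with $v\in\mathcal V$ depending affinely on $u$.

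*Step 1: decomposition of the predictor.* We construct a Hoeffding type decomposition. It is an elementary counterpart of the structure theory of FI-modules in [22].

Choose a linear functional $\Lambda$ on the space of all real sequences which vanishes on finitely supported sequences and sends the constant sequence 1 to 1. It can be applied to sequences defined at all but finitely many indices. Applied coordinatewise to sequences in $V_k$, it commutes with affine maps.

For $v\in\mathcal V$ and a finite set $S$, define $v^S_\iota$ as follows. In $v_\iota$, replace each entry of $\iota$ outside $S$ by its own running index. Apply $\Lambda$ to the running indices one after another, and average over all orders of doing so.

Then $v^S\in\mathcal V$. Indeed, $R_\jmath$ commutes with these operations. A running index deleted by $\jmath$ no longer appears, so its $\Lambda$ has no effect. Finally, a uniformly random order induces a uniformly random order on the remaining indices.

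By construction, $v^S_\iota$ depends on $(S,\iota)$ only through the length of $\iota$ and through which elements of $S$ occupy which positions. Also $v^S_\iota=v_\iota$ if $\iota\subset S$.

In particular, $v^\emptyset_\iota$ depends only on the length of $\iota$. Use one such family as the origins of the spaces $V_k$. Then all $R_\iota$ are linear, $\mathcal V$ is a vector space, and $v\mapsto v^S$ is linear.

Say that $e\in\mathcal V$ is *attached to $T$* if $e_\iota=0$ unless $T\subset\iota$, and $e_\iota$ depends only on the length of $\iota$ and on the position of each element of $T$. An injection $\lambda$ defined on $T$ turns $e$, by relabelling, into a copy $\lambda e$ attached to $\lambda(T)$. Put

$$e^T=\sum_{S\subset T}(-1)^{|T\setminus S|}v^S.$$

If $t\in T\setminus\iota$, the terms for $S$ and $S\cup\{t\}$ cancel at $\iota$. Hence $e^T$ is attached to $T$. Möbius inversion gives

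$$v_\iota=\sum_{T\subset\iota}e^T_\iota.\tag{A.1}$$

Let $E_0$ and $E_1$ be the spaces of families attached to $\emptyset$ and to $\{1\}$. For $\theta\in E_1$, let $\theta^{(i)}$ be its copy attached to $\{i\}$. Define the linear maps

$$T_p(\theta_0,\theta_1,\dots,\theta_p)=\Big(\theta_0+\sum_{i\le p}\theta_i^{(i)}\Big)_{[p]}\in V_p.$$

They satisfy

$$R_\iota T_p(\theta_0,\theta_1,\dots,\theta_p)=T_k(\theta_0,\theta_{\iota(1)},\dots,\theta_{\iota(k)}).\tag{A.2}$$

Given $u=v_{[k]}\in V_k$, define $\theta_0=e^\emptyset$ and $\theta_i^{(i)}=e^{\{i\}}$. These are affine functions of $u$. Let $u^0=T_k(\theta_0,\dots,\theta_k)$. By (A.1), $u-u^0$ is the sum of the terms with $|T|\ge2$.

*Step 2: $P_k(u)=P_k(u^0)$.* We may assume $k\ge2$. Take a prime $N>k$, and label $kN$ assets by $[k]\times\mathbb Z_N$. Consider the $N^2$ tuples

$$\lambda=\big((l,a+bl)\big)_{l\le k},\qquad a,b\in\mathbb Z_N.$$

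Two different tuples share at most one asset. For $\xi=(\xi_\lambda)\in\{0,1\}^{N^2}$, define

$$w(\xi)=\theta_0+\sum_{(l,z)}\theta_l^{((l,z))}+\sum_\lambda\xi_\lambda\sum_{T\subset[k],\,|T|\ge2}\lambda e^T\ \in\mathcal V.$$

If $\lambda'\ne\lambda$ and $|T|\ge2$, then $\lambda'(T)\not\subset\lambda$. Therefore $w(\xi)_\lambda$ equals $u$ when $\xi_\lambda=1$, and equals $u^0$ when $\xi_\lambda=0$.

Let the $\xi_\lambda$ be independent fair coins. Given $\xi$, draw $Y$ from $P_{kN}(w(\xi)_{[kN]})$. Apply a measurable map $f:\mathbb R\to[J]$ to every coordinate of $Y$, and call the result $Z$. Mutual information is superadditive over independent inputs, so

$$kN\log J\ \ge\ I(\xi;Z)\ \ge\ \sum_\lambda I(\xi_\lambda;Z_\lambda)\ =\ N^2\epsilon.$$

Here $\epsilon$ is the Jensen–Shannon divergence between the coordinatewise images of $P_k(u)$ and $P_k(u^0)$ under $f$. It does not depend on $N$, so $\epsilon=0$. As $f$ is arbitrary, the two measures agree on all measurable rectangles, and hence are equal.

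*Step 3: conditional independence.* Fix $\theta_0\in E_0$. By (A.2) and Kolmogorov's extension theorem, there is a process $(Y_{\theta,j})_{\theta\in E_1,\,j\ge1}$ whose law at distinct indices $(\theta_1,j_1),\dots,(\theta_p,j_p)$ is $P_p(T_p(\theta_0,\dots,\theta_p))$.

Each sequence $(Y_{\theta,j})_j$ is exchangeable. By de Finetti's theorem [15], there is a random probability measure $Q_\theta$ such that $n^{-1}\sum_{j\le n}1\{Y_{\theta,j}\in A\}\to Q_\theta(A)$ almost surely for each Borel set $A$.

Multiply $p$ such averages and take expectations. All but $O(n^{p-1})$ of the $n^p$ terms have distinct indices. Bounded convergence gives

$$\mathbb E_{\theta_0}\prod_{i\le p}Q_{\theta_i}(A_i)=P_p\big(T_p(\theta_0,\dots,\theta_p)\big)(A_1\times\cdots\times A_p).\tag{A.3}$$

Together with Step 2, this proves (3.3). □

### A.2 Proof of Theorem 1 and Corollary 1

Apply the preceding proof to $P_p(v)=N(0,g_p(v))$. The expected second moment of $Q_\theta$ is finite. Let $\mu_\theta$ be the mean of $Q_\theta$, and set

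$$\kappa(\theta_0;\theta,\theta')=\mathbb E_{\theta_0}[\mu_\theta\mu_{\theta'}],\qquad d(\theta_0;\theta)=\mathbb E_{\theta_0}[\mathrm{Var}(Q_\theta)].$$

Then $\kappa$ is a positive semidefinite kernel and $d\ge0$. By (3.3) and (A.3), both $g_p(v)$ and $g_p(T_p(\theta_0,\dots,\theta_p))$ have the form (3.1). Taking $p=2$ gives

$$\kappa(\theta_0;\theta,\theta')=G\big(T_2(\theta_0,\theta,\theta')\big),\qquad d(\theta_0;\theta)=\big((g_2)_{11}-G\big)\big(T_2(\theta_0,\theta,\theta)\big).$$

Moreover,

$$T_2(\theta_0,\theta,\theta')=(\theta_0)_{[2]}+\theta_{[2]}+R_{(2,1)}\theta'_{[2]}.$$

Thus $\kappa$ and $d$ are $C^1$ functions of $(\theta_0)_{[2]}$, $\theta_{[2]}$ and $\theta'_{[2]}$. We may replace $E_0,E_1$ by their images in $V_2$, whose dimensions $r_0,r_1$ are at most $r$.

The maps $v\mapsto\theta_i(v)$ are affine, so every member of $\mathcal M_p$ has the form (3.1) with additive $\theta_i$. Conversely, given additive $\theta_0,\dots,\theta_p$, lift them linearly to the original spaces $E_0,E_1$ and apply $T_p$. The result is an additive predictor which produces (3.1). This proves (i).

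Assume (C3), and take $m=r+1$. On $\mathbb R^{r_0}\times(\mathbb R^{r_1})^{m+1}$, let $f_i=\kappa(\theta_0;\theta_i,\theta_{m+1})$ for $i\le m$. By (i), (C3) and Lemma 1,

$$\dim L\Big(\sum_if_i\Big)\le\dim L(G)\le r<m.$$

Apply Lemma 2 with $W_i$ the coordinate space of $\theta_i$. It shows that $\kappa(\theta_0;\cdot,\theta')$ is affine for all $\theta_0,\theta'$. By symmetry,

$$\kappa(\theta_0;\theta,\theta')=(1,\theta^{\mathrm T})\,\mathbf M(\theta_0)\,(1,\theta'^{\mathrm T})^{\mathrm T}$$

for a symmetric matrix $\mathbf M(\theta_0)$. Its entries are fixed linear combinations of values of $\kappa$, so it is $C^1$. The vectors $(1,\theta^{\mathrm T})$ span $\mathbb R^{r_1+1}$, so it is positive semidefinite. This is (3.2).

If (3.2) holds, the two-asset model with parameters $\theta_0$, $m^{-1}\sum_{i\le m}\theta_i$ and $\theta_{m+1}$ verifies (C3). The last assertion of the theorem follows by letting $R_\iota$ select coordinates.

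For Corollary 1, $g_p(V_p)$ is a $C^1$ image of a space of dimension at most $r(p+1)$. This is less than $p(p+1)/2$ when $p>2r$. The second assertion follows from Proposition 1. □

### A.3 Proof of Theorem 3

For $S\subset[p]$, let $\langle S\rangle$ be the set of unordered pairs from $S$, including the diagonal ones. For a set $H$ of pairs, let $L_H=L\big((g_{p,e})_{e\in H}\big)$.

Condition (C1) and Lemma 1, used in both directions, show that $\dim L_H$ is unchanged when $H$ is relabelled or placed in a larger universe. We use this symmetry much as in the theory of symmetric matroids [14].

For an off-diagonal pair $e\subset S$, the integer

$$c_{|S|}=\dim L_{\langle S\rangle}-\dim L_{\langle S\rangle\setminus\{e\}}$$

depends only on $|S|$. It is the dimension of $L_{\{e\}}$ modulo $L_{\langle S\rangle\setminus\{e\}}$, so it is nonnegative and nonincreasing in $|S|$. Hence $c_k=c_*$ for all $k\ge k_0$, for some $k_0\ge3$.

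Put $s=\dim V_{k_0-1}$. Then $\dim L_{\langle S\rangle}\le s$ whenever $|S|<k_0$. If $p<k_0$, let every $\theta_i$ list a basis of $L_{\langle[p]\rangle}$, padded with zeros, and take $\Delta=0$.

If $p\ge k_0$, fix a set $A$ of $k_0-2$ assets, and let $\theta_i$ list a basis of $L_{\langle A\cup\{i\}\rangle}$. Diagonal entries, and entries with an index in $A$, are then functions of the required kind. For $e=\{i,j\}$ off-diagonal and disjoint from $A$, set

$$N_e=L_{\langle[p]\rangle\setminus\{e\}}^\perp,\qquad N_e'=L_{\langle A\cup e\rangle\setminus\{e\}}^\perp=\ker\theta_i\cap\ker\theta_j.$$

The inclusion $N_e\subset N'_e$ induces an injection

$$N_e\big/\big(N_e\cap L_{\{e\}}^\perp\big)\longrightarrow N'_e\big/\big(N'_e\cap L_{\{e\}}^\perp\big).$$

The two dimensions are $c_p$ and $c_{k_0}$, which are equal. The injection is therefore onto, and

$$I_e(v):=g_{p,e}(v+N_e')=g_{p,e}(v+N_e).$$

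The first expression shows that $I_e(v)$ depends only on $(\theta_i(v),\theta_j(v))$. The second shows that each value in $I_e(v)$ is reached by a translation which leaves every other entry unchanged at every point. Adding such translations, we can choose all these entries independently.

Let $\kappa_{ij}=\{\inf I_e(v)+\sup I_e(v)\}/2$. Since $g_{p,e}(v)\in I_e(v)$, Lemma 3 gives (3.4) and (3.5).

Now assume (C3), and take $p=m+1\ge\max(k_0,r+2)$. Apply Lemmas 1 and 2 to $f_i=(g_p)_{ip}$ and $W_i=N_{\{i,p\}}$, $i\le m$, where $N_e$ is defined as above for any off-diagonal $e$. For some $i$, the function $f_i(v+\cdot)$ is affine on $W_i$ for every $v$. It is bounded there by $\sigma_i(v)\sigma_p(v)$, so it is constant. Thus $c_*=c_p=0$. In every universe, each $I_e(v)$ is then a single point, and $\Delta=0$.

*Sharpness.* Let $\Gamma\subset SL_2(\mathbb Z)$ be a free subgroup of countably infinite rank. Let $\pi$ be a homomorphism from $\Gamma$ onto the group of finitely supported permutations of $\mathbb N$.

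Choose a smooth $\psi:\mathbb R^{2\times2}\to[0,1]$ with $\psi(I)=1$, supported in a small compact neighbourhood $U$ of $I$. Since $\Gamma$ consists of integer matrices, the sets $\gamma U$ are disjoint and locally finite. Define

$$h_{ij}(z)=\sum_{\gamma:\ \pi(\gamma)\{1,2\}=\{i,j\}}\psi(\gamma^{-1}z).$$

For $v=(z,(u_{ij}))$, with one real $u_{ij}$ for each unordered off-diagonal pair, let $g_p(v)$ have unit diagonal and off-diagonal entries $h_{ij}(z)\tanh u_{ij}$. At most one pair is nonzero, so this is a smooth link. If $\pi(\gamma)$ extends $\iota$, then $g_p(z,u)_\iota=g_k(\gamma^{-1}z,u_\iota)$. The map $(z,u)\mapsto(\gamma^{-1}z,u_\iota)$ is linear and onto, so (C1) holds.

Take any $s$, any $p$ with $p(p-1)/2>sp$, and any linear $\theta_1,\dots,\theta_p$. Their kernels contain a common vector $(0,u)\ne0$. Choose $i,j$ with $u_{ij}\ne0$, and $z$ with $h_{ij}(z)=1$. Along the line $(z,tu)$, $t\in\mathbb R$, all $\theta_l$ are constant while the $(i,j)$ entry covers $(-1,1)$. Hence $\sup|\Delta_{ij}|\ge1$. Taking $w_i=w_j=1$ and all other weights zero completes the proof. □

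### A.4 Proof of Theorem 4

*Upper bound.* A Hölder ball of order $\beta$ on $[0,1]$ has sup-norm metric entropy at most $C\delta^{-1/\beta}$ [16]. Since $\beta>1$,

$$\log|\mathcal G|\le C\{p\delta^{-1/\beta}+(p/\delta)^{1/\beta}\}\le Cp\delta^{-1/\beta}.$$

Let $\theta'\in\mathcal G$ approximate the true $\theta$, and let $\Sigma'$ be its covariance function. Fix $x$ and suppress it. All parameter values lie in a fixed compact cube, on which $d\ge c$. Put

$$\Omega=\Sigma-\big(\kappa(\theta_0';\theta_i,\theta_j)\big)_{i,j},\qquad\Omega'=\mathrm{diag}\{d(\theta_0';\theta_i')\}.$$

The difference $\Omega-\Omega'$ is a matrix with entries $O(\delta/p)$ plus a diagonal matrix with entries $O(\delta)$. Its operator norm is $O(\delta)$, and its squared Frobenius norm is $O(p\delta^2)$. For small $\delta_0$, it follows that $\Omega$ is positive definite and

$$\mathrm{KL}\big(N(0,\Omega)\,\|\,N(0,\Omega')\big)\le Cp\delta^2.$$

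Let $Z$ be a centred Gaussian process with covariance $\kappa(\theta_0';\cdot,\cdot)$. The laws $N(0,\Sigma)$ and $N(0,\Sigma')$ are the mixtures over $Z$ of $N((Z(\theta_i))_i,\Omega)$ and $N((Z(\theta'_i))_i,\Omega')$. Joint convexity of the divergence gives

$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big)\le Cp\delta^2+C\sum_i\mathbb E\{Z(\theta_i)-Z(\theta_i')\}^2\le Cp\delta^2.\tag{A.4}$$

The last step holds because each expectation is a mixed second difference of $\kappa$.

The product $\prod_t\hat f_t(\mathbf Y_t)$ is the average likelihood over $\mathcal G$. It is therefore at least $|\mathcal G|^{-1}$ times the likelihood at $\theta'$. Taking logarithms and expectations, and using (A.4) at $x=\mathbf X_{t-1}$, we obtain

$$np\,\mathcal R(\hat f)\le Cp\delta^{-1/\beta}+Cnp\delta^2.$$

The choice of $\delta$ gives the result.

*Lower bound.* Let $\varsigma(\theta)=\kappa(0;\theta,\theta)+d(0;\theta)$, and let $e$ be a coordinate direction in which its derivative at $0$ is nonzero. Put $K=\lfloor n^{1/(2\beta+1)}\rfloor$. Take a smooth $\psi$ supported in $(0,1)$ with $\psi(1/2)=1$. For independent uniform signs $\omega_{ij}$, set $\theta_0=0$ and

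$$\theta_i(x)=\epsilon K^{-\beta}\sum_{j=0}^{K-1}\omega_{ij}\,\psi(Kx_1-j)\,e.$$

Condition (C6) holds for a small fixed $\epsilon>0$. Let the states be deterministic, with first coordinate cycling through the points $(j+1/2)/K$.

For each $(i,j)$, the data contain at least $\lfloor n/K\rfloor\ge K^{2\beta}/2$ observations which, given $\omega$, are independent with law $N(0,\varsigma(\omega_{ij}\epsilon K^{-\beta}e))$. The two possible normal laws have Hellinger affinity at most $1-cK^{-2\beta}$. The two product laws are therefore at total variation distance at least $c$. By Pinsker's inequality, these observations have mutual information at least $c$ with $\omega_{ij}$.

Superadditivity gives $I(\omega;\mathbf Y_1,\dots,\mathbf Y_n)\ge cpK$. For any forecast, $np\,\mathcal R(f)$ is the divergence of the law of the data from $\prod_tf_t$. Its average over $\omega$ is at least this mutual information. Hence $\mathcal R(f)\ge cK/n$ for some $\omega$. □

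### A.5 Proof of Theorem 5

We may take $(i,j,a,b)=(1,2,N-1,N)$. Averaging an orbit gives a point of $V_N$ fixed by all permutations. Take this point and its images as origins, so that all $R_\iota$ are linear.

Let $W$ be the space of arrays $(w_{st})$, indexed by distinct $s,t\le N-2$, which arise from some $w\in V_N$. It is invariant under relabelling. Each array in $W$ determines a positive semidefinite matrix, with off-diagonal entries $G(w_{st})$ and diagonal entries $g_1(R_{(1)}w_{st})$.

For $u\in V_2$, let $[u]_{st}$ be the array with $u$ at $(s,t)$, $R_{(2,1)}u$ at $(t,s)$, and zero elsewhere. Write $v_{st}=v_{ab}+x_s+y_t+u_{st}$, where

$$x_s=v_{sb}-v_{ab},\qquad y_t=v_{at}-v_{ab},\qquad u_{st}=v_{st}-v_{sb}-v_{at}+v_{ab}.$$

Let $\pi_{sa}$ be the action on $V_N$ of the transposition of $s$ and $a$. The arrays of $(1-\pi_{sa})(1-\pi_{tb})v$, $(1-\pi_{sa})v$ and $(1-\pi_{tb})v$ are, respectively,

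$$[u_{st}]_{st},\qquad\sum_{t\ne s}[x_s+u_{st}]_{st},\qquad\sum_{s\ne t}[y_t+u_{st}]_{st}.$$

So $W$ contains $[u_{st}]_{st}$, the row array $\sum_{t\ne s}[x_s]_{st}$, the column array $\sum_{s\ne t}[y_t]_{st}$, and all their relabellings.

Choose disjoint sets $I,J\subset[N-2]$ of size $m=\lfloor N/2\rfloor-1$, and choose $\xi_{st}\in\{0,1\}$ for $(s,t)\in I\times J$. Starting from the array of $v$, add:

- the row array with value $x_1-x_s$ at each $s\in I$;
- the column array with value $y_2-y_t$ at each $t\in J$;
- the array $[\xi_{st}u_{12}-u_{st}]_{st}$ for each $(s,t)\in I\times J$.

The result lies in $W$. Its entry at $(s,t)\in I\times J$ is $v_{12}$ if $\xi_{st}=1$, and $v_{1b}+v_{a2}-v_{ab}$ if $\xi_{st}=0$. Its entries within $I$ and within $J$ do not depend on $\xi$. Since $R_{(1)}u_{12}=R_{(2)}u_{12}=0$, the variances are $\sigma_1^2$ on $I$ and $\sigma_2^2$ on $J$.

Let $D$ be the left side of (5.1). If $\sigma_1\sigma_2=0$, positive semidefiniteness gives $D=0$. Otherwise, Lemma 3 with weights $1/\sigma_1$ on $I$ and $1/\sigma_2$ on $J$ gives $m^2D/(\sigma_1\sigma_2)\le2m$. Since $m\ge(N-3)/2$, this proves (5.1).

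For sharpness, take $v=((z_i),(u_{ij}))$ and $\phi_i=(1+e^{-z_i})^{-1}$. Define unit variances and

$$\Sigma_{ij}=\frac2N(\phi_i-\phi_j)^2\tanh u_{ij},\qquad i\ne j.$$

We have

$$(\phi_i-\phi_j)^2\le\int_0^1\big|1\{\phi_i>t\}-1\{\phi_j>t\}\big|\,dt.$$

For each $t$, the integrand is the adjacency matrix of a complete bipartite graph on at most $N$ vertices, whose norm is at most $N/2$. The off-diagonal part of $\Sigma$ therefore has norm at most 1, and we have a link satisfying (C2) for $p\le N$. Finally,

$$v_{ib}+v_{aj}-v_{ab}=(z_i,\ z_j,\ u_{ib}+u_{aj}-u_{ab}).$$

The last coordinate varies independently of $u_{ij}$, so the supremum of the left side of (5.1) is $4/N$. □

### A.6 Auxiliary lemmas

**Lemma 1** *Let $F:V\to\mathbb R^m$ and $F':V'\to\mathbb R^m$ be $C^1$ maps on finite dimensional spaces. Suppose that for every additive $\eta$ there is an additive $\eta'$ with $F\circ\eta=F'\circ\eta'$. Then $\dim L(F)\le\dim L(F')$.*

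**Proof.** Identify $V$ with a Euclidean space and take $\eta(x,y)=x+y$. Then $F(x+y)=F'(\eta_1(x)+\eta_2(y))$ for some $C^1$ maps $\eta_1,\eta_2$. Differentiating in $x$ at $0$ gives

$$DF(y)=DF'\big(\eta_1(0)+\eta_2(y)\big)\,J,\qquad J=D\eta_1(0).$$

Since $J$ does not depend on $y$, we have $L(F)\subset\{\ell\circ J:\ell\in L(F')\}$. □

**Lemma 2** *Let $W_1,\dots,W_m$ be subspaces of a finite dimensional space $V$. Let $f_1,\dots,f_m$ be $C^1$ functions on $V$, with $f_j$ invariant under translation by $W_i$ whenever $i\ne j$. If $\dim L(\sum_jf_j)<m$, there is an $i$ such that $h\mapsto f_i(v+h)$ is affine on $W_i$ for every $v$.*

**Proof.** Let $K$ be the space of $(h_1,\dots,h_m)\in\prod_iW_i$ with $\sum_ih_i\in L(\sum_jf_j)^\perp$. Its codimension is less than $m$, and it lies in the product of its coordinate projections. Hence one projection, say the first, is onto.

Given $h\in W_1$, choose $(h,h_2,\dots,h_m)\in K$. For $w\in W_1$, invariance of $\sum_jf_j$ at the point $v+w$ gives

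$$f_1(v+w+h)-f_1(v+w)=-\sum_{j\ge2}\{f_j(v+h_j)-f_j(v)\}.$$

The right side does not depend on $w$. Thus $f_1(v+\cdot)-f_1(v)$ is a continuous solution of Cauchy's equation on $W_1$, and is linear. □

**Lemma 3** *Let $I_{ij}=I_{ji}$, $i\ne j$, be nonempty subsets of $\mathbb R$. Suppose every symmetric matrix with diagonal $(\sigma_i^2)$ and off-diagonal entries in the sets $I_{ij}$ is positive semidefinite. Put $K_{ii}=\sigma_i^2$ and*

$$K_{ij}=\tfrac12(\sup I_{ij}+\inf I_{ij}),\qquad\rho_{ij}=\tfrac12(\sup I_{ij}-\inf I_{ij}).$$

*Then $K$ is positive semidefinite, and $\sum_{i\ne j}|w_iw_j|\rho_{ij}\le\sum_iw_i^2\sigma_i^2$ for all $w$.*

**Proof.** The sets are bounded by the Cauchy–Schwarz inequality. We use the sign matrices familiar from the theory of interval matrices [21]. For signs $\varepsilon_i=\pm1$, the matrix with diagonal $(\sigma_i^2)$ and off-diagonal entries $K_{ij}-\varepsilon_i\varepsilon_j\rho_{ij}$ is a limit of admissible matrices, so it is positive semidefinite. Its average over all signs is $K$.

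Evaluating its quadratic form at $y=(\varepsilon_i|w_i|)_i$ gives

$$\sum_{i\ne j}|w_iw_j|\rho_{ij}\le y^{\mathrm T}Ky.$$

The average of the right side over all signs is $\sum_iw_i^2\sigma_i^2$. □
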